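\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\sleq}{\sqsubseteq}
\newcommand{\tleq}{\trianglelefteq}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\conv}{conv}

\title{Embedding Entailment Hierarchies in Information Orderings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we study which finite posets embed in an information ordering on the distributions with $n$ outcomes, when the ordering may be chosen freely. We show that all finite posets of height $h$ can be embedded if and only if $n\geq 2h+1$. The number of outcomes needed for all posets with $N$ elements lies between $\Omega(N^{1/6})$ and $O(N^{1/3}\log^2N)$, whereas $\Omega(N)$ are needed if uppersets and downsets have to be convex. For each $n$, both upper bounds are achieved by a single suborder of the Bayesian order. No continuity is required of this suborder, but we also show that each finite poset of height $h$ embeds in a closed, directed complete information ordering with $2h+2$ outcomes.
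\end{abstract}

\section{Introduction}
A distributional model describes a word by the frequencies of $n$ contexts, that is, by a point of the probability simplex $\Delta^n$. To read entailment from this description we need a partial order on $\Delta^n$ that can place \emph{animal} below \emph{dog} and \emph{dog} below \emph{terrier}. Van de Wetering \cite{vdw} proposed axioms for such \emph{information orderings}, modelled on the Bayesian order of Coecke and Martin \cite{cm}. The main axiom is the mixing law: a mixture of two comparable distributions lies between them. He constructed many examples, and suggested that the \emph{restricted} ones probably compare too few words to be of practical use.

With so many orderings available, one can ask how much is gained by choosing the best. The entailments within a vocabulary form a finite poset. If we may choose both the distributions and the ordering, how many contexts does it take to represent this poset exactly? An information ordering need not have a finite description, so it is not clear that the answer is even unbounded.

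Earlier work on such questions fixes the form of the order. A comparison of $k$ real features, as in \cite{vdw,vendrov}, represents only posets of Dushnik--Miller dimension at most $k$, and so misses a poset of height two with $2k+2$ elements \cite{dm}. Alon and Scheinerman \cite{as} obtained obstructions for orders given by polynomial inequalities by counting degrees of freedom. For sphere orders see \cite{fft,meyer}. Closest in motivation is the work of Gokhale et al.\ \cite{gokhale}, who read a hierarchy from the signs of inner products and derive lower bounds from sign rank. None of these bounds applies to an arbitrary information ordering, and we know of no earlier bound that does.

In this paper we will show that the mixing law alone is an obstruction, and measure its strength. In terms of height the answer is exact: $2h+1$ outcomes are necessary and sufficient for the finite posets of height $h$. In terms of size, there is a poset with $O(n^6)$ elements that embeds in no information ordering on $\Delta^n$. On the other hand, a single restricted information ordering on $\Delta^n$ contains every poset with at most $cn^3/\log^6n$ elements, for a constant $c>0$. The Bayesian and renormalised L\"owner orders already fail at height two and size $O(n\log n)$. We do not close the gap between the exponents $3$ and $6$.

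Several ingredients are borrowed. The lower bounds use the van Kampen--Flores theorem, the counting of sign patterns of Alon, Frankl and R\"odl \cite{afr}, and a lattice system of unique paths of the kind used in \cite{hesse,ce,hp}. The upper bounds use the neighbourliness of the moment curve \cite{gale} and the idea of sampling whole chains from the shortcut construction of Kogan and Parter \cite{kp}. Ordering formal mixtures along the chains of a poset goes back to Coecke \cite{coecke}.

\section{Background}
We start with the mixing law, in a form that does not refer to the simplex.

\begin{definition}
A preorder $\preceq$ on a subset $X$ of a real vector space is \emph{mixing} if, whenever $x\preceq y$, every point $z$ of the segment from $x$ to $y$ lies in $X$ and satisfies $x\preceq z\preceq y$.
\end{definition}

This property is preserved by intersections, products and restriction to a convex set. It is also preserved by transport along an affine map that is injective on $X$.

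Let $\Delta^n=\{x\in\R^n: x_i\geq0,\ \sum_ix_i=1\}$. Its vertices are the \emph{pure} distributions, and $\bot$ denotes the uniform distribution.

\begin{definition}[\cite{vdw}]
An \emph{information ordering} is a mixing partial order on $\Delta^n$ that is invariant under permutations of the coordinates, in which $\bot$ is least, the pure distributions are maximal, and every element lies below a pure one.
\end{definition}

The \emph{sectors} are the images of $\Lambda^n=\{x\in\Delta^n:x_1\geq\dots\geq x_n\}$ under permutations. The sorting map $r:\Delta^n\to\Lambda^n$ is linear on each sector. In the \emph{Bayesian order}, $x\sleq_By$ holds when $x$ and $y$ share a sector and
\[
r(x)_i\,r(y)_{i+1}\leq r(y)_i\,r(x)_{i+1}\qquad(1\leq i<n).
\]
This is an information ordering \cite{cm,vdw}. It is \emph{restricted}, meaning that $x\sleq_B y$ and $y_i=y_j\neq0$ imply $x_i=x_j\neq0$. Every information ordering contained in it is then restricted too.

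The \emph{height} of a poset is the largest number of elements in a chain. Subsets of a poset carry the induced order, and $[u,v]=\{q:u\leq q\leq v\}$ denotes an order interval.

\begin{definition}
A map $\phi$ \emph{embeds} a poset $P$ in a preorder $\preceq$ if $u\leq v\iff\phi(u)\preceq\phi(v)$. A \emph{model} of $P$ in $\R^d$ is an embedding in a mixing preorder on a subset of $\R^d$. It is \emph{timed} if the first coordinate of $\phi$ is strictly increasing. For finite nonempty $P$ we let $\delta(P)$ be one more than the least $d$ for which $P$ has a model in $\R^d$, and we put $\delta(\emptyset)=0$.
\end{definition}

Product orders show that $\delta(P)$ is finite. A singleton has $\delta=1$, and chains and antichains have $\delta\leq2$. Taking the product with a linear extension gives a timed model in $\R^{\delta(P)}$.

\begin{lemma}\label{lem:hull}
If $\phi$ is a model and $C$ is a finite chain, then $\phi(\min C)\preceq z\preceq\phi(\max C)$ for all $z\in\conv\phi(C)$.
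\end{lemma}
\begin{proof}
For $|C|\geq2$, the point $z$ lies on a segment from some $z'\in\conv\phi(C\setminus\{\max C\})$ to $\phi(\max C)$. Induction gives $\phi(\min C)\preceq z'\preceq\phi(\max C)$, and mixing finishes the proof.
\end{proof}

\section{Hierarchies That No Information Ordering Represents}
Lemma~\ref{lem:hull} forces unrelated chains to have disjoint convex hulls. We will exploit this first by topology and then by counting.

\subsection{Height forces outcomes}
The van Kampen--Flores theorem \cite[Theorem 5.1.1]{matousek} states that for $k\geq1$, every continuous map from the $k$-skeleton of the $(2k+2)$-dimensional simplex to $\R^{2k}$ identifies two points that lie in disjoint faces. Let $P_h$ consist of the nonempty subsets of $\{1,\dots,2h+1\}$ with at most $h$ elements, ordered by inclusion. It has height $h$.

\begin{theorem}\label{thm:height}
\textbf{Height Obstruction.} The poset $P_h$ embeds in no mixing preorder with a least element on a subset of $\R^{2h-1}$. In particular it embeds in no information ordering on $\Delta^n$ with $n\leq2h$.
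\end{theorem}
\begin{proof}
Suppose that $\phi$ is an embedding, and put the least element at the origin. The elements of $P_h$ are the faces of the $(h-1)$-skeleton $K$ of the $2h$-dimensional simplex. Define $g:K\to\R^{2h-1}$ by sending the barycentre of each face $A$ to $\phi(A)$ and extending affinely over the barycentric subdivision.

Let $p$ and $q$ lie in disjoint faces $A$ and $B$. By Lemma~\ref{lem:hull} we have $g(q)\preceq\phi(B)$, and $\phi(A')\preceq g(p)$ for some nonempty $A'\subseteq A$. So $g(p)\preceq g(q)$ would give $A'\subseteq B$. By symmetry, $g(p)$ and $g(q)$ are incomparable. Every face is disjoint from another face, so $g$ avoids the origin. By mixing, $g(p)$ and $g(q)$ cannot lie on the same ray from the origin.

Thus $g/\|g\|:K\to S^{2h-2}$ never identifies points of disjoint faces. For $h=1$ it would be an injection of three points into two. For $h\geq2$ its image lies in finitely many linear subspaces of dimension at most $h<2h-1$, so it misses a point of the sphere. Stereographic projection from that point contradicts the van Kampen--Flores theorem.
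\end{proof}

\subsection{Obstructions of polynomial size}
The poset $P_h$ has $4^h-1$ elements. To find smaller obstructions we count separating hyperplanes. Warren's theorem \cite{warren} states that $m$ real polynomials of degree at most $d$ in $k\leq m$ variables take at most $(4edm/k)^k$ sign vectors in $\{\pm1\}^m$. We use it as in \cite{afr}.

\begin{lemma}\label{lem:signs}
Let $I,J$ be finite nonempty sets and let $E\subseteq I\times J$ satisfy $|E|\geq8n(|I|+|J|)$. There are signs $\varepsilon:E\to\{\pm1\}$ for which no vectors $\alpha_i,\beta_j\in\R^n$ satisfy $\varepsilon_{ij}\langle\alpha_i,\beta_j\rangle>0$ for all $(i,j)\in E$.
\end{lemma}
\begin{proof}
Put $k=n(|I|+|J|)$ and $\rho=|E|/k\geq8$. At most $(8e\rho)^k<2^{\rho k}=2^{|E|}$ choices of signs are realised.
\end{proof}

\begin{proposition}\label{prop:paths}
Let $\Pi$ be a family of pairwise edge-disjoint directed paths in a finite acyclic graph with vertex set $V\neq\emptyset$. Suppose each is the only directed path between its endpoints. Write $|\pi|$ for the number of vertices of $\pi$. If $\sum_{\pi\in\Pi}|\pi|\geq8n(|V|+|\Pi|)$, then some poset with $2|V|$ elements has no model in $\R^n$.
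\end{proposition}
\begin{proof}
Choose signs $\varepsilon_{\pi v}$ for the incidences $v\in\pi$ by Lemma~\ref{lem:signs}. Order $V\times\{\pm1\}$ by the reflexive transitive closure of the relations
\[
(v,\sigma\varepsilon_{\pi v})<(v',\sigma\varepsilon_{\pi v'}),\qquad \sigma=\pm1,\quad v\to v'\text{ an edge of }\pi\in\Pi .
\]
This is a partial order because the graph is acyclic. Each $\pi$ lifts to two chains $C_\pi^\pm=\{(v,\pm\varepsilon_{\pi v}):v\in\pi\}$.

A sequence of generating relations from $\min C_\pi^+$ to $\max C_\pi^-$ would project to a path between the endpoints of $\pi$, hence to $\pi$ itself. The edges of $\pi$ belong to no other member of $\Pi$, so such a sequence could never leave $C_\pi^+$. Therefore $\min C_\pi^+\not\leq\max C_\pi^-$.

In a model $\phi$, the hulls of $\phi(C_\pi^+)$ and $\phi(C_\pi^-)$ are then disjoint by Lemma~\ref{lem:hull}. Choose a linear functional $\alpha_\pi$ that is strictly larger on the first than on the second, and put $\beta_v=\phi(v,1)-\phi(v,-1)$. Then $\varepsilon_{\pi v}\langle\alpha_\pi,\beta_v\rangle>0$ at every incidence, contrary to the choice of signs.
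\end{proof}

\begin{theorem}\label{thm:size}
\textbf{Size Obstruction.} For every $n$ there is a poset with $8(40n)^6$ elements that has no model in $\R^n$, and so embeds in no information ordering on $\Delta^n$.
\end{theorem}
\begin{proof}
Let $m=40n$, write $[k]=\{0,\dots,k-1\}$, and take $V=[m]\times[2m^2]\times[2m^3]$. For each $(y,z,s)\in[m^2]\times[m^3]\times[m]$ take the path through the points $(i,\,y+is,\,z+is^2)$, $i\in[m]$. Our graph is the union of these $m^6$ paths. An edge determines $s$, $y$ and $z$, so the paths are edge-disjoint.

If a directed path has the same endpoints as one of slope $s$, its $m-1$ slopes $s_i$ satisfy $\sum s_i=(m-1)s$ and $\sum s_i^2=(m-1)s^2$. Hence $\sum(s_i-s)^2=0$ and the two paths coincide. Since $\sum|\pi|=m^7=8n(4m^6+m^6)$, Proposition~\ref{prop:paths} applies.
\end{proof}

\subsection{Convexity is expensive}
Long chains were needed above to obtain convex sets. If convexity is assumed, a much smaller example suffices.

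\begin{proposition}\label{prop:convex}
Some poset with $48n$ elements and height at most three embeds in no partial order on $\Delta^n$ in which all the sets $\{y:x\sleq y\}$ and $\{y:y\sleq x\}$ are convex.
\end{proposition}
\begin{proof}
Take a full $16n\times16n$ matrix of signs from Lemma~\ref{lem:signs}. Generate a poset by $a_i<c_j$ when $\varepsilon_{ij}=1$ and $c_j<b_i$ when $\varepsilon_{ij}=-1$. Then $a_i\not\leq b_i$, so under an embedding $\phi$ the sets $\{\phi(c_j):\varepsilon_{ij}=1\}$ and $\{\phi(c_j):\varepsilon_{ij}=-1\}$ have disjoint hulls. Some affine function is positive on the first and negative on the second. Affine functions on $\Delta^n$ are restrictions of linear ones, so this contradicts the choice of signs.
\end{proof}

The explicit orders in \cite{vdw} do little better. Consider the Bayesian order, either renormalised L\"owner order, or one of the parametrised orders $\sleq_A$. Once the sectors and zeroes of two points are known, their comparison is decided by $O(n)$ quadratic signs. The count of \cite{as} then allows only $2^{O(Nn\log N)}$ labelled posets on $N\geq n$ elements. At least $2^{\lfloor N^2/4\rfloor}$ posets have height at most two, so one of them is missed for some $N=O(n\log n)$.

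\section{Models in Low Dimension}
We now construct models that escape these limitations. The simplex will return in Section~\ref{sec:universal}.

\subsection{Gluing models}
A union of two antichains can have arbitrarily large Dushnik--Miller dimension. In contrast, $\delta$ is subadditive, whatever the relations between the parts.

\begin{lemma}\label{lem:glue}
Let a finite poset $P$ be partitioned into nonempty sets $P_1,\dots,P_k$. Let $s$ be the maximum, over chains $C$ of $P$, of $\sum_{i:\,P_i\cap C\neq\emptyset}\delta(P_i)$. Then
\[
\delta(P)\leq\sum_i\delta(P_i)\qquad\text{and}\qquad\delta(P)\leq2s.
\]
\end{lemma}
\begin{proof}
Realise a model $(X_i,\preceq_i)$ of $P_i$ in the hyperplane of $\R^{\delta(P_i)}$ where the coordinates sum to one. Identify $P_i$ with its image, and work in the direct sum of these spaces. For $\xi\in X_i$ and $\xi'\in X_j$ write $\xi\leq\xi'$ if $i=j$ and $\xi\preceq_i\xi'$, or if there are $u\in P_i$ and $v\in P_j$ with $\xi\preceq_iu$, $u\leq v$ in $P$, and $v\preceq_j\xi'$. Each $\preceq_i$ agrees with the order of $P$ on $P_i$. So this is a preorder, which restricts to $\preceq_i$ on $X_i$ and to the given order on $P$.

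Consider convex combinations $x=\sum_{i\in S_x}\alpha_ix_i$ with $\alpha_i>0$ and $x_i\in X_i$. The point $x$ determines $S_x$ and the $x_i$. A \emph{witness for $x$ on} $J\subseteq S_x$ is a chain $\{w_i:i\in J\}$ of $P$ with $w_i\in P_i$ and $w_i\leq x_i$. Let $X$ be the set of those $x$ that have a witness on all of $S_x$. For $x,y\in X$ put $x\preceq y$ when
\begin{enumerate}
\item[(1)] $x_i\leq y_i$ for $i\in S_x\cap S_y$;
\item[(2)] $x_i\leq y_j$ for $i\in S_x\setminus S_y$ and $j\in S_y$;
\item[(3)] $y$ has a witness on $S_y\setminus S_x$ all of whose elements lie above every $x_i$.
\end{enumerate}
This relation is reflexive and restricts to the given order on $P\subseteq X$. Note that if $x\preceq y$, then every $x_i$ is below some $y_j$, and every $y_j$ is above some $x_i$.

\emph{Transitivity.} Let $x\preceq y\preceq z$. For (1) and (2), take $i\in S_x$ and $j\in S_z$ with $i=j$ or $i\notin S_z$. If $i\in S_y$ then $x_i\leq y_i\leq z_j$. Otherwise $x_i$ is below every $y_l$, and one of these is below $z_j$.

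For (3), let $w$ and $w'$ be the witnesses supplied by $x\preceq y$ and $y\preceq z$. For $j\in S_z\setminus S_x$ use $w_j$ if $j\in S_y$, and $w'_j$ otherwise. In the first case $w_j\leq y_j$, and $y_j$ is below $z_j$ and below all of $w'$. So the chosen elements form a witness for $z$. Every $x_i$ is below all of $w$. It is also below some $y_l$, hence below all of $w'$.

\emph{Mixing.} Let $x\preceq y$ and $z=(1-\theta)x+\theta y$ with $0<\theta<1$. Then $S_z=S_x\cup S_y$, with $z_i=x_i$ on $S_x\setminus S_y$ and $z_i=y_i$ on $S_y\setminus S_x$. On $S_x\cap S_y$ the point $z_i$ is a mixture of $x_i$ and $y_i$, so $z_i\in X_i$ and $x_i\leq z_i\leq y_i$. A witness for $x$ on $S_x$ together with the witness in (3) is a witness for $z$, so $z\in X$. For $x\preceq z$, condition (2) is empty and (3) is inherited. For $z\preceq y$, condition (2) is inherited and (3) is empty.

The set $X$ lies in a hyperplane, which gives the first bound. For the second, the witnesses show that each point of $X$ has at most $s$ nonzero coordinates. Consider the linear map sending the $l$th coordinate vector to $(l,l^2,\dots,l^{2s-1})$. A difference of two points of $X$ has coordinate sum zero and at most $2s$ nonzero coordinates. By the Vandermonde determinant it is sent to zero only if it is zero. The map therefore transports our model to $\R^{2s-1}$.
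\end{proof}

Taking the parts to be singletons, numbered along a linear extension, the last construction gives the following.

\begin{corollary}\label{cor:height}
Every finite poset of height $h$ has a timed model in $\R^{2h-1}$.
\end{corollary}

For singleton parts, conditions (1)--(3) define a relation on nonempty finite chains that we will need again:
\[
S\tleq T\iff u<v\text{ for all }u\in S,\ v\in T\text{ such that }u\notin T\text{ or }v\notin S.
\]
By the proof above $\tleq$ is a preorder, and if $S\tleq T$ then $S\cup T$ is a chain with $S\tleq S\cup T\tleq T$.

\subsection{Piercing the long intervals}
In Corollary~\ref{cor:height}, a mixture of the elements of a chain determines that chain. We next show that this is only needed for short chains, provided that every long chain passes one of a few landmarks.

\begin{lemma}\label{lem:pierce}
Let $P$ be a subset of a finite poset, let $Q_1,\dots,Q_k$ be chains of that poset, and let $t\geq1$. Suppose that $Q=\bigcup_iQ_i$ meets $[u_1,u_t]$ for every chain $u_1<\dots<u_t$ in $P$. Then $\delta(P)\leq k+2t$.
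\end{lemma}
\begin{proof}
Give the elements $v\in P$ distinct integers $\tau_v$, and let $\lambda_i(v)$ count the elements $q\in Q_i$ with $q\leq v$. For a large number $M$ define
\[
\phi(v)=\bigl(M^{\lambda_1(v)},\dots,M^{\lambda_k(v)},\tau_v,\tau_v^2,\dots,\tau_v^{2t-1}\bigr).
\]
Identify $P$ with its image and put $X=\conv P$. For each $a\in P$ we construct a mixing preorder $\preceq_a$ on $X$ that contains the order of $P$, and in which $a\preceq_ab$ implies $a\leq b$ for $b\in P$. The intersection of these preorders gives the required model.

\emph{Separating functions.} Let $U$ be the set of $v\in P$ for which $[a,v]$ meets $Q$, and let $R=\{v\in P:v\geq a\}\setminus U$. The set $U$ is upward closed in $P$, and chains in $R$ have fewer than $t$ elements. Let $\kappa_i$ be the position in $Q_i$ of its least element $q\geq a$. Put $\beta(v)=\sum_iM^{\lambda_i(v)-\kappa_i}$, omitting the indices without such an element. Then $\beta\geq1$ on $U$ and $0\leq\beta\leq k/M$ on $P\setminus U$.

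For a chain $F\subseteq R$, possibly empty, put $p_F(v)=\prod_{u\in F}(\tau_v-\tau_u)^2$. Let $\iota_F$ be the polynomial in $\tau$ of degree less than $|F|$ that agrees with $\beta$ on $F$, with $\iota_\emptyset=0$. The functions $\beta$, $p_F$ and $\iota_F$ are affine in the coordinates of $\phi$, and so is
\[
g_F=\beta-\iota_F-M^{-1/2}p_F .
\]
We have $\iota_F=O(1/M)$ on $P$, while $p_F$ is independent of $M$ and at least $1$ on $P\setminus F$. There are finitely many $a$ and $F$, so for large $M$ we always have
\[
g_F=0\text{ on }F,\qquad g_F>0\text{ on }U,\qquad g_F<0\text{ on }P\setminus(F\cup U).
\]

Let $K$ be the union of the hulls of the chains in $R$. Every $g_F$ is nonpositive on $K$. A point $x\in\conv F$ has only one expression as a convex combination of $P$: the function $p_F$ confines the support to $F$, and polynomial interpolation determines the weights. Call this support $S_x$. It follows that if a point $z\in K$ is a proper mixture of $x,y\in X$, then $x,y\in K$ and $S_z=S_x\cup S_y$.

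\emph{The preorder.} Below, $F$ and $G$ range over chains in $R$. Put $x\preceq_ay$ when both of the following hold.
\begin{enumerate}
\item[(i)] For every $F$, if $g_F(x)>0$ then $g_F(y)>0$.
\item[(ii)] If $x\in K$, then either
\begin{enumerate}
\item[(A)] $y\in K$ and $S_x\tleq S_y$, or
\item[(B)] every nonempty $F\tleq S_x$ is contained in some $G$ with $g_G(y)>0$.
\end{enumerate}
\end{enumerate}
Condition (i) defines a mixing preorder by itself, so we only have to examine (ii). Reflexivity holds by (A). Suppose $x\preceq_ay\preceq_az$ and $x\in K$. If $(x,y)$ satisfies (B), then so does $(x,z)$, by (i). If $(x,y)$ satisfies (A), then $(x,z)$ satisfies the same alternative as $(y,z)$, because $\tleq$ is transitive.

Now let $z$ be a proper mixture of $x\preceq_ay$. To check $x\preceq_az$, suppose $x\in K$. In case (A) we have $z\in K$ and $S_x\tleq S_x\cup S_y=S_z$. In case (B), let $F\tleq S_x$. Then $F\cup S_x\tleq S_x$, so some $G\supseteq F\cup S_x$ has $g_G(y)>0$. As $g_G(x)=0$, we get $g_G(z)>0$. To check $z\preceq_ay$, suppose $z\in K$. Then $x,y\in K$, which rules out (B), and so $S_z=S_x\cup S_y\tleq S_y$.

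Finally, note that $K\cap P=R$. Let $u\leq v$ in $P$. Then (i) holds since $U$ is upward closed. If $u\in R$, then either $v\in R$ and (A) holds, or $v\in U$ and (B) holds with $G=F$. Conversely, let $a\preceq_ab$ with $b\in P$. If $a\in U$ then $b\in U$ by (i) with $F=\emptyset$. If $a\in R$ then $b\in R\cup U$ by (ii). In both cases $a\leq b$.
\end{proof}

\subsection{Decomposing a poset}
Partition a poset into chains. An interval that meets many of them is pierced by a small random sample of these chains, as in \cite{kp}. The difficulty is a long interval that runs along only a few. We will pierce these intervals with transversal chains, and use Lemma~\ref{lem:glue} wherever transversals are not available.

\begin{lemma}\label{lem:decompose}
Let $P$ be a nonempty poset with at most $N$ elements, where $N\geq2$. Suppose that it has height at most $H=2^{L-1}$ for an integer $L\geq1$, and is partitioned into $w$ chains. For all positive integers $s,t$,
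\[
\delta(P)\leq4sL+2t+(L+1)\left\lceil\frac{32LwH\ln N}{st}\right\rceil .
\]
\end{lemma}
\begin{proof}
Call the $w$ chains \emph{blocks}, and fix a strictly increasing level function $P\to\{0,\dots,H-1\}$. At each of the $L$ scales $\ell=H,H/2,\dots,1$, cut $P$ into $H/\ell$ \emph{bands} of $\ell$ consecutive levels. A \emph{piece} is a nonempty intersection of a block with a band. There are at most $wH/\ell$ pieces at scale $\ell$. For $\ell<H$ each lies in a \emph{parent} piece at scale $2\ell$, and a parent has at most two children.

\emph{Marking pieces.} We go through the scales from large to small. A piece is \emph{available} if $\ell=H$ or its parent is marked. Put $\theta=s\ell/(2H)$. As long as some chain meets $s$ available unmarked pieces at scale $\ell$, choose one point of the chain in each of $s$ such pieces. Discard the points in bands that contain fewer than $\theta$ of them. At least $s/2$ points remain. Call the remaining chain a \emph{transversal}, and mark the pieces at scale $\ell$ that it meets.

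This produces at most $2wH/(s\ell)$ transversals. Let $W_\ell$ be the union of the available pieces left unmarked. Every chain meets fewer than $s$ of these pieces, so $\delta(W_\ell)\leq4s$ by the second bound of Lemma~\ref{lem:glue}. Put $P'=P\setminus\bigcup_\ell W_\ell$. Every element of $P'$ forms a marked piece at scale $1$.

\emph{Long intervals meet many chains.} We have $L+1$ families of chains, namely the blocks and the transversals at each scale. Let $p=st/(16LwH)$. Take a chain $u_1<\dots<u_t$ in $P'$ and let $I=[u_1,u_t]$, computed in $P$. We claim that $I$ meets at least a fraction $p$ of some nonempty family. Suppose that it meets only $k<pw$ blocks.

To each $u_i$ assign the largest scale at which its band contains a marked piece lying wholly in $I$. Such a scale exists, since scale $1$ qualifies. Some scale $\ell$ is assigned to at least $t/L$ of the $u_i$. These have distinct levels, so they occupy a set $\mathcal B$ of at least $t/(L\ell)$ bands at scale $\ell$.

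The bands in $\mathcal B$ together contain at most $4k$ marked pieces of scale $\ell$ that meet $I$. This is clear for $\ell=H$. Otherwise the parent of such a piece is marked and meets $I$, but by the maximality of $\ell$ it does not lie in $I$. Since $I$ meets a block in consecutive elements, each of the $k$ blocks has at most two such parents. This gives the bound $4k$.

Call a band in $\mathcal B$ \emph{light} if it contains fewer than $\theta$ of these pieces. At most $4k/\theta<t/(2L\ell)$ bands are not light, so more than $t/(2L\ell)$ are light. In each light band choose a marked piece lying in $I$, and take the transversal that marked it.

No transversal is taken three times. Indeed, it would have points of $I$ in the first and the third band, so all its points in the middle band would lie in $I$. There are at least $\theta$ of these, in distinct marked pieces, so the middle band would not be light. Hence $I$ meets more than $t/(4L\ell)$ transversals at scale $\ell$. This is a fraction at least $2p$ of them, which proves the claim.

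\emph{Sampling.} From each nonempty family draw $\lceil2p^{-1}\ln N\rceil$ members, independently and uniformly. Each interval $I$ as above is missed with probability at most $N^{-2}$, and there are fewer than $N^2$ intervals. So some sample meets them all. Apply Lemma~\ref{lem:pierce} to $P'$, and add the sets $W_\ell$ by the first bound of Lemma~\ref{lem:glue}.
\end{proof}

\begin{theorem}\label{thm:delta}
\textbf{Cube Root Bound.} Every poset $P$ with $N\geq2$ elements satisfies $\delta(P)=O(N^{1/3}\log^2N)$.
\end{theorem}
\begin{proof}
Repeatedly remove a longest chain from $P$. Let $P^{(j)}$ be the union of the removed chains with size in $(2^{j-1},2^j]$, and let $N_j=|P^{(j)}|$. At most $\lambda=\lceil\log_2N\rceil+1$ of these sets are nonempty. The set $P^{(j)}$ has height at most $H=2^j$, because the first of its chains was a longest one when it was removed. It consists of $w$ chains with $wH\leq2N_j$.

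Lemma~\ref{lem:decompose} with $s=\lceil(\lambda N_j)^{1/3}\rceil$ and $t=\lambda s$ gives $\delta(P^{(j)})=O(N_j^{1/3}\lambda^{4/3})$. Now sum over $j$ by Lemma~\ref{lem:glue}, using $\sum_jN_j^{1/3}\leq\lambda^{2/3}N^{1/3}$.
\end{proof}

\section{Universal Restricted Information Orders}\label{sec:universal}
It remains to turn models into information orderings. The sector $\Lambda^n$ is the simplex with vertices $b_1,\dots,b_n$, where $b_k$ is uniform on the first $k$ outcomes. So $b_n=\bot$, and we write $\top=b_1$.

\begin{lemma}\label{lem:sector}
Let $\preceq$ be a mixing preorder on $\Lambda^n$ with $\bot\preceq x\preceq\top$ for all $x$. Then
\[
x\sleq y\iff x\sleq_By\ \text{ and }\ r(x)\preceq r(y)
\]
defines a restricted information ordering on $\Delta^n$.
\end{lemma}
\begin{proof}
The relation is the intersection of a partial order and a preorder, both permutation invariant. Related points share a sector, on which $r$ is linear, so it is mixing. The Bayesian relations from $\bot$ and to the pure distributions are all retained.
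\end{proof}

Intersecting with the Bayesian order does no harm to a timed model that is suitably placed.

\begin{lemma}\label{lem:place}
Let $A$ be an affine subspace of dimension $d$ with points $c\neq c'$. Suppose that all pairs $(x,y)\in A\times A$ near $(c,c')$ satisfy $x,y\in\Lambda^n$ and $x\sleq_By$. Then every open ball $D$ of $A$ in a sufficiently small neighbourhood of $c$ has the following property. For each finite $Y\subseteq\R^d$ there is an affine bijection $\psi:\R^d\to A$ with $\psi(Y)\subseteq D$, such that $\psi(p)\sleq_B\psi(q)$ whenever $p,q\in Y$ and $p_1<q_1$.
\end{lemma}
\begin{proof}
Let $o$ be the centre of $D$, and let $c'-c,e_2,\dots,e_d$ be a basis for the directions of $A$. For small $\epsilon>0$ put $\psi(p)=o+\epsilon p_1(c'-c)+\epsilon^2\sum_{j\geq2}p_je_j$. If $p_1<q_1$, then $\psi(q)$ lies on a segment from $\psi(p)=o+O(\epsilon)$ to a point $o+c'-c+O(\epsilon)$. These endpoints form a pair near $(c,c')$, so mixing gives $\psi(p)\sleq_B\psi(q)$.
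\end{proof}

\begin{theorem}\label{thm:universal}
\textbf{Universal Ordering.} There is a constant $c_0>0$ with the following property. For every $n\geq3$, a single restricted information ordering on $\Delta^n$, contained in the Bayesian order, admits embeddings of
\begin{enumerate}
\item all finite posets of height at most $(n-1)/2$, and
\item all posets with at most $c_0n^3/\log^6n$ elements.
\end{enumerate}
\end{theorem}
\begin{proof}
In the interior of $\Lambda^n$ the Bayesian order is the product order on the $n-1$ ratios $x_i/x_{i+1}\in(1,\infty)$. For $n=3$ it therefore contains all finite antichains, which settles this case when $c_0$ is small.

Let $n\geq4$. Define an affine function $f$ on the affine hull of $\Lambda^n$ by
\[
f(b_1)=3,\qquad f(b_2)=1,\qquad f(b_k)=2\quad(3\leq k<n),\qquad f(b_n)=0.
\]
Consider the pairs of interior points of $\Lambda^n$ with $x_i/x_{i+1}<y_i/y_{i+1}$ for all $i$. They form an open set, which is connected because it is convex in the ratio coordinates. Its closure contains $(b_n,b_1)$ and $(b_3,b_2)$, where $f(y)-f(x)$ has opposite signs. So the set contains a pair $(c,c')$ with $f(c)=f(c')$. Lemma~\ref{lem:place} then applies to the level set $A=\{f=f(c)\}$, which has dimension $n-2$.

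Up to isomorphism, countably many finite posets have a timed model in $\R^{n-2}$. Choose a model for each and restrict it to the convex hull of the poset. Use Lemma~\ref{lem:place} to place these models in pairwise disjoint balls of $A\cap\Lambda^n$. On $\Lambda^n$ put $x\preceq y$ if $f(x)<f(y)$, or $x=y$, or $x$ is below $y$ in one of the placed models. This is a mixing preorder. It satisfies $\bot\preceq x\preceq\top$, since $\bot$ and $\top$ are the only points of $\Lambda^n$ where $f$ is least and greatest.

Take the ordering of Lemma~\ref{lem:sector}. On each placed poset, $\preceq$ is the order of that poset, and all its relations are Bayesian relations. So every finite poset with a timed model in $\R^{n-2}$ embeds. The first claim now follows from Corollary~\ref{cor:height}. The second follows from Theorem~\ref{thm:delta}, which gives $\delta(P)\leq n-2$ when $c_0$ is small.
\end{proof}

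For moderate $n$ a simpler bound is useful. A poset with at most $k(k+3)/2$ elements can be partitioned into at most $k$ sets that are chains or antichains: either its height is at most $k$, or we remove a chain with $k+1$ elements and use induction. It then has $\delta\leq2k$. For $n=1000$, our ordering thus contains every hierarchy on $125{,}000$ words.

We do not claim that this ordering is closed or directed complete. For the height bound, one further outcome provides both properties if the ordering may depend on the poset.

\begin{proposition}
Every finite poset $P$ of height $h$ embeds in a restricted information ordering on $\Delta^{2h+2}$ that has a closed graph and is directed complete.
\end{proposition}
\begin{proof}
Let $n=2h+2$ and $\Phi=\conv(b_2,\dots,b_{n-1})$, a face of dimension $2h-1$. In its relative interior the Bayesian order is the product order on the ratios $x_i/x_{i+1}$ with $2\leq i\leq n-2$. Put $P$ on the moment curve in $\R^{2h-1}$ along a linear extension, and place it in $\Phi$ by Lemma~\ref{lem:place}. Any $2h$ or fewer of these points are affinely independent. Let $K$ be the union of the hulls of the chains of $P$.

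Enlarge $P$ to a poset $\hat P$ by adding the points of $\Phi\setminus K$ as isolated elements, and then $\bot$ and $\top$ as least and greatest elements. Every $x\in\Lambda^n$ is the barycentre of exactly one distribution $\mu^x$ whose support $S_x$ is a chain of $\hat P$. We compare these by likelihood ratios: put $x\preceq y$ if $S_x\cup S_y$ is a chain and
\[
\mu^x_v\mu^y_u\leq\mu^x_u\mu^y_v\qquad\text{for all }u<v .
\]
This implies $S_x\tleq S_y$. If $x\preceq y\preceq z$, then $S_x\cup S_z$ is therefore a chain. If also $u<v$ and $\mu^x_v\mu^z_u>0$, then $S_x\tleq S_y\tleq S_z$ forces $u,v\in S_y$. We can then multiply the two inequalities and cancel $\mu^y_u\mu^y_v$, so $\preceq$ is transitive. It is mixing because the inequalities are linear in each distribution and are equalities when the two coincide. It restricts to the order of $P$, and $\bot\preceq x\preceq\top$ for all $x$.

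Each of the finitely many chains of $P\cup\{\bot,\top\}$ contributes a compact set to the graph of $\preceq$. Consider also the pairs in a common triangle $(\bot,z,\top)$, $z\in\Phi$, whose barycentric coordinates satisfy the likelihood ratio inequalities. These form a compact set that contains the rest of the graph. They all belong to the graph, also when $z\in K$. So $\preceq$ is closed, and hence so is the ordering of Lemma~\ref{lem:sector}, in which $P$ embeds. A closed partial order on a compact metric space is directed complete \cite[Theorem 1.3.6]{thesis}.
\end{proof}

\section{Conclusion and Further Research}
Theorems~\ref{thm:height} and~\ref{thm:universal} show that $2h+1$ is exactly the number of outcomes needed for all finite hierarchies of height $h$. Theorems~\ref{thm:size} and~\ref{thm:universal} place the number needed for $N$ words between $\Omega(N^{1/6})$ and $O(N^{1/3}\log^2N)$. The obstructions use only mixing and a least element, so they also apply to $m\times m$ density operators, with $m^2$ in place of $n$.

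Being restricted costs nothing in the height bound. This does not remove the practical concern in \cite{vdw}, since our distributions are chosen with unlimited precision and are not taken from a corpus.

The correct exponent of $N$ remains open, and it is tied to a problem in network design. By Proposition~\ref{prop:paths}, an upper bound $O(N^\alpha)$ would show that $N$ edge-disjoint unique paths in an acyclic graph on $N$ vertices have total length $O(N^{1+\alpha})$. The bounds given for such bridge-free systems in \cite{bht} are $\Omega(N^{7/6})$ and $O(N^{21/16})$. It would also be interesting to know whether closed orderings always manage with $2h+1$ outcomes, and whether they manage with $o(N)$.

\end{document}
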